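# The triplet formulation without its equations: an $O(\sqrt{\log n})$-approximation for two-layer crossing minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer crossing minimization asks for orders of the two sides of a bipartite graph that minimize the number of edge crossings. With edge weights, it contains as a limiting case the net cost of the single row facility layout problem (SRFLP), that is, the non-constant part of the objective in the triplet formulation. We prove that dropping the equations of the triplet polytope on both layers, so that the orders become arbitrary tournaments, lowers the optimal crossing cost by a factor of at most 8. This gives a randomized polynomial-time $O(\sqrt{\log n})$-approximation for all bipartite graphs on $n$ vertices. To our knowledge, polylogarithmic ratios were known only for restricted classes of graphs. The result allows edge weights and sets of vertices that must be consecutive, so it covers tanglegrams of arbitrary degree. We also prove that, for data encoded in binary, weighted two-layer crossing minimization, the net cost of SRFLP and Min UnCut have the same approximability, up to constant factors and polynomial changes of size.

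**Keywords:** Single row facility layout problem; Triplet formulation; Bipartite crossing number; Tanglegram; Tournament; Approximation algorithm

## 1. Introduction

An instance of the single row facility layout problem (SRFLP) consists of a set $N$ of departments with lengths $l_k>0$ and traffic intensities $c_{ij}\ge 0$. The departments are placed side by side so as to minimize the traffic-weighted sum of the distances between their centers. The triplet formulation of Amaral [4] uses a variable $\zeta_{ijk}=\zeta_{jik}$ that equals 1 if $k$ lies between $i$ and $j$, and 0 otherwise. The cost of a layout $\pi$ is the constant $\sum_{\{i,j\}}c_{ij}(l_i+l_j)/2$ plus the *net cost*

$$h(\pi)=\sum_{\{i,j\}}c_{ij}\sum_{k\ne i,j}l_k\,\zeta_{ijk}. \tag{1}$$

Every layout satisfies

$$\zeta_{ijk}+\zeta_{ikj}+\zeta_{jki}=1\qquad\text{for all distinct } i,j,k\in N. \tag{2}$$

Sanjeevi and Kianfar [17] proved that these equations determine the affine hull of the triplet polytope, and that most of Amaral's inequalities define facets. Their aim was to explain the quality of his linear programming bound. Two quantitative questions remain. How much of the optimal value is due to equations (2)? How closely can any polynomial-time method approximate (1)? We study both questions for a problem that contains (1) as a limiting case.

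In *two-layer crossing minimization* (TLCM) we are given a bipartite graph with nonempty sides $U$ and $W$, with $n=|U|+|W|$ vertices and positive rational edge weights $\omega_e$. A *drawing* consists of a linear order $\pi$ of $U$ and a linear order $\rho$ of $W$. Edges $uw$ and $u'w'$ *cross* if $u$ precedes $u'$ and $w'$ precedes $w$. The goal is to minimize

$$\operatorname{cr}(\pi,\rho)=\sum_{\{e,f\}\text{ crossing}}\omega_e\,\omega_f. \tag{3}$$

For unit weights, the minimum is the bipartite crossing number. We also allow a list of *prescribed intervals*, which are subsets of $U$ or of $W$ that must be consecutive. Prescribing the leaf sets of all subtrees of two rooted trees gives the tanglegram problem.

TLCM is a basic step in layered graph drawing [19] and is NP-hard [10]. Exact methods rely on linear and quadratic ordering formulations [7,12]. If one of the two orders is fixed, a constant ratio is achievable [9]. With both orders free, Shahrokhi, Sýkora, Székely and Vrťo [18] related the problem to linear arrangement and obtained a logarithmic ratio under assumptions on the degrees and the density. Their estimates have additive terms that depend on the degrees and can far exceed the crossing number. For tanglegrams with two binary trees, the only decisions are flips at the internal nodes, so the problem is directly an instance of Min UnCut. That case has no constant ratio under the Unique Games Conjecture [8]. We know of no earlier polylogarithmic ratio for general bipartite graphs or for trees of arbitrary degree.

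Dropping equations (2) amounts to replacing linear orders by tournaments. We prove that doing so on both layers lowers the minimum of (3) by a factor of at most 8, with or without prescribed intervals, and that the rounding can be done in deterministic polynomial time. The relaxed problem is an instance of Min UnCut. We therefore obtain a randomized $O(\sqrt{\log n})$-approximation for TLCM with no assumption on the graph. Conversely, for data encoded in binary, we reduce Min UnCut to the net cost of SRFLP, and the latter to weighted TLCM. The three problems are thus equally hard to approximate, up to constant factors and polynomial changes of size.

The closest earlier work concerns minimum linear arrangement. Pelsmajer, Schaefer and Štefankovič [16] conjectured that its optimum is unchanged when tournaments are allowed. Janfaza and Qaempanah [11] proved this with the pivoting procedure of Ailon, Charikar and Newman [2], and deduced an $O(\sqrt{\log n})$-approximation through Min UnCut. They also report an independent proof of the conjecture by Denktaş, based on repeated single-vertex pivots. We take from these works the relaxation, the pivot operation and the use of Min UnCut. It is also shown in [11] that reversing one arc changes the output of randomized pivoting by $O(\log^* n)$ inversions in expectation. For unit lengths, this implies our Theorem 6 with $O(\log^* n)$ in place of 8. Transitivity constraints are also known to be removable in precedence-constrained scheduling [5] and in level planarity [6], where the number of crossings is zero. What is new here is the constant bound for two weighted tournaments, its application to crossings, and the resulting equivalence.

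Section 2 introduces tournaments, modules and pivots. Section 3 studies the effect of a pivot on objectives of the form (1). Section 4 proves the rounding theorem, Section 5 derives the results on approximability, and Section 6 concludes.

## 2. Triplet vectors, tournaments and modules

Let $N$ be a finite set with positive rational lengths $l_k$, and write $l(A)=\sum_{k\in A}l_k$. A *tournament* $R$ on $N$ contains exactly one of the arcs $i\to j$ and $j\to i$ for each pair $\{i,j\}$. We identify linear orders with transitive tournaments. The triplet vector of $R$ is

$$\zeta^R_{ijk}=\begin{cases}1&\text{if } i\to k\to j\text{ or } j\to k\to i,\\ 0&\text{otherwise.}\end{cases}$$

The left-hand side of (2) equals 3 if $\{i,j,k\}$ is a cyclic triangle of $R$, and 1 otherwise. Hence $\zeta^R$ satisfies (2) exactly when $R$ is a linear order.

Two tournaments *disagree* on a pair if they orient it differently. Their distance is

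$$\Delta(R,R')=\sum_{\{i,j\}:\ R,R'\text{ disagree}}l_il_j .$$

A set $A\subseteq N$ is a *module* of $R$ if $\zeta^R_{ijk}=0$ whenever $i,j\in A$ and $k\notin A$. The modules of a linear order are its intervals. All arcs between two disjoint modules have the same direction.

We use the modular decomposition of a tournament (see [14]). It is a rooted tree, computable in polynomial time, with the following properties.

- Its nodes are modules. The root is $N$, the leaves are the singletons, and the children of each internal node partition that node.
- Each internal node is labelled *linear* or *prime*. The children of a linear node can be numbered $B_1,\dots,B_r$ so that all arcs go from $B_a$ to $B_b$ for $a<b$.
- Every nonempty module is a node or a union of consecutive children of a linear node.

For $p\in N$, the *pivot* of $R$ at $p$ is the tournament $R^p$ obtained by reversing every pair $\{i,j\}$ such that $\{p,i,j\}$ is a cyclic triangle of $R$. Thus $i\to p\to j$ in $R$ implies $i\to j$ in $R^p$.

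**Lemma 1.** *Let $R$ be a tournament and $p\in N$.*

*(i) Every module of $R$ is a module of $R^p$.*

*(ii) Every strong component of $R^p$ lies in a strong component of $R$. The set $\{p\}$ is a strong component of $R^p$, and the ends of each reversed pair lie in different strong components of $R^p$.*

**Proof.** (i) Let $A$ be a module and $k\notin A$. By symmetry, assume that $k\to a$ for all $a\in A$. The arc $k\to a$ is reversed exactly when $a\to p\to k$. This is impossible if $p\in A\cup\{k\}$. Otherwise the condition does not depend on $a$, because $A$ is a module.

(ii) A reversed pair lies on a cycle, so the arcs between different strong components of $R$ are unchanged. This proves the first claim. In $R^p$, consider the in-neighbors of $p$, the set $\{p\}$, and the out-neighbors of $p$, in this order. All arcs between these three sets go forward, so no strong component meets two of them. Each reversed pair joins the first set to the third. □

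An instance of *Min UnCut* has variables $x_1,\dots,x_q\in\{-1,1\}$ and constraints $x_a=s\,x_b$, where $a\ne b$ and $s\in\{-1,1\}$. Each constraint has a positive rational weight, and the violated weight is to be minimized. By Agarwal, Charikar, Makarychev and Makarychev [1], a randomized polynomial-time algorithm finds an assignment whose expected cost is $O(\sqrt{\log q})$ times the optimum. The statement for weights encoded in binary is [11, Lemma 6]. Throughout, approximation ratios are nondecreasing functions, and the ratio of a randomized algorithm refers to its expected cost.

## 3. Pivoting and the triplet objective

For a nonempty set $S\subseteq N$, let $D^-_R(S)$ be the set of $k\notin S$ such that $k\to s$ for all $s\in S$. Define $D^+_R(S)$ in the same way with $s\to k$. The next lemma is a weighted one-step form of the exchange argument in [3] and [11].

**Lemma 2.** *If $C\subseteq N\setminus S$, then*

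$$\sum_{p\in C}l_p\Big(l\big(C\cap D^-_{R^p}(S)\big)-l\big(C\cap D^-_R(S)\big)\Big)\ge 0, \tag{4}$$

*and the same holds for $D^+$. If $|S|=1$, both inequalities are equalities.*

**Proof.** Put $D=C\cap D^-_R(S)$. An arc $m\to s$ with $s\in S$ is reversed by the pivot at $p$ only if $s\to p\to m$.

If $p\in D$, no such arc is reversed, so no element leaves $D$. Moreover, every $m\in C\setminus D$ with $m\to p$ enters $D$, because $m\to p\to s$ for all $s\in S$. If $p\in C\setminus D$, an element $m\in D$ can leave only if $p\to m$. The left-hand side of (4) is therefore at least

$$\sum_{\substack{p\in D,\ m\in C\setminus D\\ m\to p}}l_pl_m\;-\sum_{\substack{p\in C\setminus D,\ m\in D\\ p\to m}}l_pl_m=0 .$$

Reversing all arcs commutes with pivoting, which gives the claim for $D^+$. If $|S|=1$, then $C\cap D^-(S)$ and $C\cap D^+(S)$ partition $C$ in every tournament. The two nonnegative sums then add up to zero. □

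For disjoint nonempty sets $B,C\subseteq N$, define

$$F_R(B,C)=\frac1{l(B)}\sum_{\{i,j\}\subseteq B}l_il_j\sum_{k\in C}l_k\,\zeta^R_{ijk}. \tag{5}$$

Let $a_k(R)=l\big(B\cap D^-_R(\{k\})\big)$ and $\varphi(a)=a\,(l(B)-a)/l(B)$. Then

$$F_R(B,C)=\sum_{k\in C}l_k\,\varphi\big(a_k(R)\big). \tag{6}$$

The function $F_R(B,N\setminus B)$ is a net cost of the form (1), with the terms $k\in B$ left out. By (2), the omitted terms have the same sum in every linear order. This sum can be much larger than the rest, so an approximation of the full net cost would not serve our purpose. The next lemma shows that the truncated objective is itself well behaved under pivoting. Pivots in $C$ and pivots in $B$ are controlled for different reasons.

**Lemma 3.** *For disjoint nonempty $B,C\subseteq N$,*

$$\sum_{p\in B\cup C}l_p\big(F_{R^p}(B,C)-F_R(B,C)\big)\le 0 .$$

**Proof.** For each pair $\{i,j\}\subseteq B$ we have

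$$\sum_{k\in C}l_k\zeta^R_{ijk}=l(C)-l\big(C\cap D^-_R(\{i,j\})\big)-l\big(C\cap D^+_R(\{i,j\})\big).$$

By Lemma 2 and (5), the terms with $p\in C$ have a nonpositive sum.

For the terms with $p\in B$, fix $k\in C$. Apply Lemma 2 with $S=\{k\}$ and with $B$ in the role of $C$. It gives $\sum_{p\in B}l_p\big(a_k(R^p)-a_k(R)\big)=0$. Since $\varphi$ is concave,

$$\sum_{p\in B}l_p\Big(\varphi\big(a_k(R^p)\big)-\varphi\big(a_k(R)\big)\Big)\le0 .$$

Multiply by $l_k$, sum over $k\in C$, and use (6). □

**Lemma 4.** *The value $F_R(B,C)$ depends only on the arcs between $B$ and $C$. Reversing one pair $\{i,k\}$ with $i\in B$ and $k\in C$ changes it by at most $l_il_k$.*

**Proof.** Use (6). The reversal changes only $a_k$, by $l_i$, and $|\varphi'|\le1$ on $[0,l(B)]$. □

The last lemma of this section compares the triplet objective with the cost of placing one of the two sets entirely before the other.

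**Lemma 5.** *Let $P$ be the sum of $l_il_k$ over the arcs of $R$ from $i\in B$ to $k\in C$, and let $Q=l(B)l(C)-P$. Then*

$$\frac{PQ}{P+Q}\;\le\;F_R(B,C)+F_R(C,B)\;\le\;2\min\{P,Q\}. \tag{7}$$

**Proof.** The lower bound is a case of the Efron–Stein inequality, and we prove it directly. Draw $i,j\in B$ and $k,m\in C$ independently, each with probability proportional to its length. Let $s(i,k)$ be the indicator of $i\to k$. By (6),

$$\Pr[s(i,k)\ne s(j,k)]=\frac{2F_R(B,C)}{P+Q},\qquad \Pr[s(j,k)\ne s(j,m)]=\frac{2F_R(C,B)}{P+Q}.$$

The event $s(i,k)\ne s(j,m)$ has probability $2PQ/(P+Q)^2$, and it implies one of these two events. This gives the lower bound.

The mean of $a_k(R)$ is $P/l(C)$. By (6) and concavity,

$$F_R(B,C)\le l(C)\,\varphi\big(P/l(C)\big)=\frac{PQ}{P+Q}\le\min\{P,Q\}.$$

The same bound holds for $F_R(C,B)$. □

## 4. Simultaneous rounding of two tournaments

We now show that two nearby tournaments can be replaced by two nearby linear orders without destroying a module of either.

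**Theorem 6.** *Let $T$ and $T'$ be tournaments on a set $N$ with positive rational lengths. In deterministic polynomial time one can find linear orders $\sigma$ and $\sigma'$ of $N$ such that every module of $T$ is an interval of $\sigma$, every module of $T'$ is an interval of $\sigma'$, and*

$$\Delta(\sigma,\sigma')\le 8\,\Delta(T,T').$$

**Proof.** We obtain $\sigma$ from $T$ by pivots, keeping $T'$ fixed, and then construct $\sigma'$ from $\sigma$.

Take the modular decomposition of $T'$. A pair *belongs to* the smallest node that contains both of its elements. For a tournament $R$ and an internal node $A$, let $\Delta_A(R)$ be the part of $\Delta(R,T')$ contributed by the pairs that belong to $A$. Define

$$\Phi_A(R)=\begin{cases}\displaystyle 2\sum_{B\text{ child of }A}F_R(B,A\setminus B)&\text{if $A$ is prime},\\[2ex] \Delta_A(R)&\text{if $A$ is linear}.\end{cases}$$

Since $F_R$ is additive in its second argument, a prime node satisfies

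$$\Phi_A(R)=2\sum_{\{B,C\}}\big(F_R(B,C)+F_R(C,B)\big), \tag{8}$$

where the sum runs over the unordered pairs of distinct children of $A$. By Lemma 4, $\Phi_A$ depends only on the pairs that belong to $A$. Reversing one such pair $\{i,j\}$ changes $\Phi_A$ by at most $4l_il_j$.

Let $J(R)$ be the set of pairs on which $R$ and $T'$ disagree and whose ends lie in the same strong component of $R$. Our potential is

$$\Psi(R)=\sum_A\Phi_A(R)+4\sum_{\{i,j\}\in J(R)}l_il_j .$$

*Step 1: the initial value.* Let $B$ and $C$ be distinct children of a prime node $A$, and define $P$ and $Q$ as in Lemma 5 for the tournament $T$. In $T'$ all arcs between $B$ and $C$ have the same direction. These pairs therefore contribute either $P$ or $Q$ to $\Delta_A(T)$. By (7) and (8), $\Phi_A(T)\le4\Delta_A(T)$. This bound also holds for linear nodes. Hence

$$\Psi(T)\le 8\,\Delta(T,T'). \tag{9}$$

*Step 2: the effect of a pivot.* We claim that every tournament $R$ satisfies

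$$\sum_{p\in N}l_p\big(\Psi(R^p)-\Psi(R)\big)\le0. \tag{10}$$

For a prime node $A$, apply Lemma 3 to each child $B$ with $C=A\setminus B$. This gives

$$\sum_{p\in A}l_p\big(\Phi_A(R^p)-\Phi_A(R)\big)\le 0. \tag{11}$$

We bound the remaining terms of (10) by assigning charges to the cyclic triangles of $R$. The pivot at $p$ reverses $\{i,j\}$ exactly when $\tau=\{p,i,j\}$ is such a triangle. Charges to $\tau$ are measured in units of $l_pl_il_j$, a unit that is the same for all three pairs of $\tau$. If $\{i,j\}$ belongs to the node $A$, this pair receives the following charge in $\tau$:

- $0$ if $A$ is prime and $p\in A$, since these terms are covered by (11);
- $4$ if $A$ is prime and $p\notin A$;
- $+1$ if $A$ is linear and $R,T'$ agree on $\{i,j\}$;
- $-1$ if $A$ is linear and $R,T'$ disagree on $\{i,j\}$.

Carrying out the reversals one at a time shows that the total charge is an upper bound on $\sum_pl_p\sum_A\big(\Phi_A(R^p)-\Phi_A(R)\big)$.

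By Lemma 1(ii), $J(R^p)$ contains no reversed pair and is a subset of $J(R)$. Every pair of a cyclic triangle on which $R$ and $T'$ disagree lies in $J(R)$. The second term of $\Psi$ therefore allows an additional charge of $-4$ for each such pair of $\tau$.

It suffices to show that each cyclic triangle $\tau$ has nonpositive total charge. Let $A$ be the smallest node containing $\tau$. There are three cases.

(i) *The elements of $\tau$ lie in three different children of $A$, and $A$ is prime.* No charge is positive.

(ii) *They lie in three different children of $A$, and $A$ is linear.* Then $T'$ is transitive on $\tau$, so it disagrees with $R$ on at least one pair. The total charge is at most $1+1-1-4<0$.

(iii) *Two elements $i,j$ lie in one child $B$ of $A$, and the third element $k$ lies outside $B$.* We have $\zeta^R_{ijk}=1$ because $\tau$ is cyclic, and $\zeta^{T'}_{ijk}=0$ because $B$ is a module of $T'$. Thus $R$ and $T'$ disagree on exactly one of $\{i,k\}$ and $\{j,k\}$, which yields an additional charge of $-4$. Both pairs belong to $A$, and $\tau\subseteq A$. Their other charges sum to $0+0$ if $A$ is prime and to $1-1$ if $A$ is linear. The pair $\{i,j\}$ has charge at most $4$. The total is at most $0$.

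This proves (10).

*Step 3: construction of $\sigma$.* Start from $R=T$. If $p$ lies on no cyclic triangle, then $R^p=R$ and its term in (10) vanishes. So, while $R$ is not transitive, some $p$ on a cyclic triangle satisfies $\Psi(R^p)\le\Psi(R)$. Find such a $p$ by evaluating $\Psi$, and replace $R$ by $R^p$.

By Lemma 1(ii), each step increases the number of strong components. After fewer than $|N|$ steps we reach a linear order $\sigma$. By Lemma 1(i), every module of $T$ is an interval of $\sigma$. By (9),

$$\sum_A\Phi_A(\sigma)\le\Psi(\sigma)\le\Psi(T)\le 8\,\Delta(T,T'). \tag{12}$$

*Step 4: construction of $\sigma'$.* We order the children of every internal node and let $\sigma'$ be the resulting order of the leaves. At a linear node we use the order given by $T'$. Every module of $T'$ is then an interval of $\sigma'$, whatever we do at the prime nodes. The pairs that belong to a linear node $A$ contribute exactly $\Phi_A(\sigma)$ to $\Delta(\sigma,\sigma')$.

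At a prime node $A$, draw one representative from each child, independently and with probability proportional to length. Order the children as $\sigma$ orders their representatives. For two children $B$ and $C$, define $P$ and $Q$ as in Lemma 5 for $\sigma$. With probability $P/(P+Q)$, the child $B$ comes first, and the pairs between $B$ and $C$ contribute $Q$. Otherwise they contribute $P$. Their expected contribution is

$$\frac{2PQ}{P+Q}\le 2\big(F_\sigma(B,C)+F_\sigma(C,B)\big).$$

By (8), the expected contribution of the pairs that belong to $A$ is at most $\Phi_A(\sigma)$.

This contribution is a sum of terms that each depend on two representatives. Its conditional expectations can therefore be computed in polynomial time, and we can fix the representatives one at a time without increasing the expectation. The resulting order satisfies $\Delta(\sigma,\sigma')\le\sum_A\Phi_A(\sigma)$, and (12) completes the proof. □

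In contrast with linear arrangement, some loss is unavoidable. Let $T$ be the natural order of $\{1,\dots,9\}$ with unit lengths, and consider the non-transitive dice $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$. Between any two dice, the arcs of $T$ split five to four, and the three majorities form a cycle. Let $T'$ agree with $T$ inside each die and follow the majority between dice. Then $\Delta(T,T')=12$. The order $\sigma$ must be $T$ or its reverse, and $\sigma'$ must keep each die consecutive. Hence $\Delta(\sigma,\sigma')\ge13$.

## 5. Approximability of crossing minimization and of SRFLP

Consider an instance of TLCM, and let $X$ and $Y$ be tournaments on $U$ and $W$. Say that edges $uw$ and $u'w'$ cross if $u\to u'$ in $X$ and $w'\to w$ in $Y$. Define $\operatorname{cr}(X,Y)$ by (3).

**Theorem 7.** *Given a weighted bipartite graph and tournaments $X$ and $Y$ on its sides, one can find in deterministic polynomial time a drawing $(\pi,\rho)$ such that every module of $X$ is an interval of $\pi$, every module of $Y$ is an interval of $\rho$, and*

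$$\operatorname{cr}(\pi,\rho)\le 8\operatorname{cr}(X,Y).$$

**Proof.** Suppose first that the graph is complete bipartite. Let $N=U\times W$, and give $(u,w)$ the length $\omega_{uw}$. Define $T$ and $T'$ as the two lexicographic products:

- In $T$, compare $(u,w)$ and $(u',w')$ by $X$ if $u\ne u'$, and by $Y$ otherwise.
- In $T'$, compare them by $Y$ if $w\ne w'$, and by $X$ otherwise.

These tournaments agree on any two edges with a common end. On two disjoint edges, they disagree exactly when the edges cross. Thus $\Delta(T,T')=\operatorname{cr}(X,Y)$.

Let $\sigma$ and $\sigma'$ be given by Theorem 6. If $S$ is a module of $X$, then $S\times W$ is a module of $T$ and hence an interval of $\sigma$. In particular, the sets $\{u\}\times W$ are intervals of $\sigma$. Their order defines a linear order $\pi$ of $U$ in which every module of $X$ is an interval. In the same way, $\sigma'$ defines $\rho$. Two edges that cross in $(\pi,\rho)$ are ordered differently by $\sigma$ and $\sigma'$. Therefore

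$$\operatorname{cr}(\pi,\rho)\le\Delta(\sigma,\sigma')\le8\operatorname{cr}(X,Y).$$

For a general graph, scale the weights to integers. Let $\Omega$ be their sum and let $m=|U||W|$. Add every missing edge with weight $\delta=1/\big(9m(\Omega+1)\big)$. This increases $\operatorname{cr}(X,Y)$ by at most $m\delta\Omega+(m\delta)^2/2\le1/9$. The first case gives a drawing with $\operatorname{cr}(\pi,\rho)\le8\operatorname{cr}(X,Y)+8/9$, where both costs are measured in the original graph. Both costs are integers, so the term $8/9$ can be dropped. □

Our main algorithmic result follows.

**Theorem 8.** *A polynomial-time $\alpha(q)$-approximation for Min UnCut on $q$ variables yields a polynomial-time $8\alpha(n^2)$-approximation for feasible instances of TLCM with edge weights and prescribed intervals. In particular, a randomized polynomial-time algorithm finds a feasible drawing whose expected cost is $O(\sqrt{\log n})$ times the optimum.*

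**Proof.** Encode $X$ by signs $x_{uu'}=-x_{u'u}$ and $Y$ by signs $y_{ww'}=-y_{w'w}$. For each unordered pair of disjoint edges $uw$ and $u'w'$, introduce the constraint

$$x_{uu'}=y_{ww'}\qquad\text{with weight }\omega_{uw}\,\omega_{u'w'}. \tag{13}$$

The violated weight is $\operatorname{cr}(X,Y)$.

A prescribed interval $S\subseteq U$ is a module of $X$ exactly when $x_{ik}=x_{jk}$ for all $i,j\in S$ and $k\in U\setminus S$. The same holds on $W$. Impose all these equations exactly. They are consistent because the instance is feasible. In each class of variables linked by these equations, keep one variable and express the others as that variable or its negative. No class contains variables of both layers. Substitution in (13) therefore gives an instance of Min UnCut with at most $n^2$ variables.

Its assignments correspond to the pairs $(X,Y)$ in which all prescribed intervals are modules. Every feasible drawing is such a pair. The approximation algorithm thus returns a pair with $\operatorname{cr}(X,Y)\le\alpha(n^2)\,\mathrm{OPT}$, where $\mathrm{OPT}$ is the optimum of TLCM. Theorem 7 turns this pair into a feasible drawing of at most eight times its cost. The last claim follows from the algorithm of [1] quoted in Section 2. □

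We now prove the converse reductions. The construction for parts (ii) and (iii) is a variant of the reduction from linear arrangement in [10].

**Theorem 9.** *Fix $\varepsilon>0$. All algorithms below run in polynomial time, and the numerical data in (i) and (ii) are encoded in binary.*

*(i) An $\alpha(n)$-approximation for the net cost of SRFLP on $n$ departments yields a $(1+\varepsilon)\alpha(2q+1)$-approximation for Min UnCut on $q$ variables.*

*(ii) An $\alpha(n)$-approximation for weighted TLCM without prescribed intervals yields a $(1+\varepsilon)\alpha(2n^2)$-approximation for the net cost of SRFLP on $n$ departments.*

*(iii) An $\alpha(n)$-approximation for TLCM on simple unweighted graphs without prescribed intervals yields a $(1+\varepsilon)\alpha(n^{O(1)})$-approximation for unweighted minimum linear arrangement on $n$ vertices.*

**Proof.** (i) Scale the constraint weights to integers, and let $K$ be their sum. Satisfiable instances are solved by propagating signs, so assume that the optimum is at least 1. Put $M=1+\lceil2(q+1)K/\varepsilon\rceil$.

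Create a department $z$ of length 1. For $a=1,\dots,q$, create departments $a^+$ and $a^-$. Each has length $M^{-a}$ and traffic $KM^a$ with $z$. For every constraint $x_a=s\,x_b$, add its weight to the traffic between $a^+$ and $b^{s}$.

Every layout $\pi$ yields an assignment of cost at most $h(\pi)$. Indeed, suppose that $a^+$ and $a^-$ lie on the same side of $z$ for some $a$. One of them lies between $z$ and the other, so $h(\pi)\ge K$ and any assignment will do. Otherwise, set $x_a=1$ exactly when $a^+$ lies to the right of $z$. If a constraint is violated, then $z$ lies between its two departments, so its weight is counted in $h(\pi)$.

Conversely, given an assignment, put $a^s$ to the right of $z$ if $s\,x_a=1$, and to the left otherwise. On each side, arrange the departments by increasing length away from $z$. The departments between $z$ and $a^s$ have total length less than $M^{-a}/(M-1)$. The pairs that contain $z$ therefore contribute at most $2qK/(M-1)$ to (1). The departments other than $z$ have total length less than $2/(M-1)$. The remaining pairs therefore contribute at most the violated weight plus $2K/(M-1)$. Hence

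$$\mathrm{OPT}_{\rm UnCut}\le\min_\pi h(\pi)\le \mathrm{OPT}_{\rm UnCut}+\varepsilon\le(1+\varepsilon)\,\mathrm{OPT}_{\rm UnCut}, \tag{14}$$

which proves (i).

(ii) Scale the lengths and the traffic to integers. The minimum net cost is zero exactly when the pairs with positive traffic form disjoint paths, and that case is solved directly. So assume that the minimum is at least 1. Put $K=\sum_{\{i,j\}}c_{ij}$ and $M=\lceil2K^2/\varepsilon\rceil$.

Let $U$ be the set of departments. For each department $k$, put a vertex $k'$ in $W$ and add a pendant edge $kk'$ of weight $Ml_k$. For each pair with $c_{ij}>0$, put a vertex $v_{ij}$ in $W$ and join it to $i$ and to $j$ by edges of weight $c_{ij}$. The graph has at most $2n^2$ vertices.

If $k$ lies between $i$ and $j$, then $kk'$ crosses one of the two edges at $v_{ij}$, for every order of $W$. Hence every drawing satisfies

$$\operatorname{cr}(\pi,\rho)\ge M\,h(\pi). \tag{15}$$

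Given $\pi$, order the vertices $k'$ as $\pi$ orders the departments, and insert each $v_{ij}$ between $i'$ and $j'$. No two pendant edges cross. The edge $kk'$ crosses exactly $\zeta_{ijk}$ edges at $v_{ij}$ if $k\ne i,j$, and none if $k\in\{i,j\}$. The edges at the vertices $v_{ij}$ have total weight $2K$, so the crossings among them cost at most $2K^2$. Thus

$$\min\operatorname{cr}\le M\min_\pi h(\pi)+2K^2\le(1+\varepsilon)M\min_\pi h(\pi).$$

Together with (15), this proves (ii).

(iii) Here $l_k=1$ and $c_{ij}\in\{0,1\}$, so $M$ is polynomial in $n$. Replace each pendant edge by $M$ pendant edges of unit weight. The bounds of (ii) still hold, if for the upper bound we keep the copies of each $k'$ consecutive. The cost of a linear arrangement is its net cost plus the number of edges, so the ratio carries over. □

**Corollary 10.** *For data encoded in binary, consider Min UnCut, the net cost of SRFLP, and weighted TLCM with or without prescribed intervals. A polynomial-time $\alpha(n)$-approximation for any one of these problems gives a polynomial-time $O\big(\alpha(n^{O(1)})\big)$-approximation for each of the others.*

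**Proof.** Theorem 9(i), Theorem 9(ii) and Theorem 8 form a cycle of reductions through all of these problems. □

Under the Unique Games Conjecture, Min UnCut is NP-hard to approximate within any constant factor [13]. A recent preprint [15] states the same conclusion without that conjecture. By Corollary 10, this hardness transfers to weighted TLCM and to the net cost of SRFLP.

By (14), the transfer also applies to estimating the optimal value. Assuming the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$, no relaxation of the triplet polytope that can be solved in polynomial time bounds the net cost within a constant factor on all instances. This includes the linear program of [4,17] when its inequalities are restricted to a bounded number of departments.

## 6. Conclusions

Removing the equations of the triplet polytope on both layers changes the optimum of two-layer crossing minimization by at most a factor of 8. This gives a randomized $O(\sqrt{\log n})$-approximation for the bipartite crossing number and for tanglegrams of arbitrary degree. A ratio of $o(\sqrt{\log n})$ for weighted graphs would give the same for Min UnCut. Such a ratio for simple unweighted graphs would give the same for unweighted minimum linear arrangement.

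Our hardness result for SRFLP concerns the net cost and uses lengths of exponentially different sizes. It does not settle the approximability of the total cost, or of instances with polynomially bounded data. The best constant in Theorem 6 lies between $13/12$ and 8. We also do not know whether a comparable rounding exists for drawings with three or more layers.
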